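# The price of an unknown trend in density estimation from irregular curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of $X(t)=\mu(t)+e(t)$ on $[0,1]$ and estimate the density of $X(t_0)$ at a point. The trend $\mu$ is continuous and unknown. The error $e$ is first-order stationary with a $\beta$-Hölder marginal density, $0<\beta\le1$. When the increments of $e$ are $O(|t-s|^H)$ in mean square and its bivariate densities are $O(|t-s|^{-H})$, $0<H<1$, we show that the minimax rate is $n^{-3\beta/(4\beta+2)}$. Under a further bound on mixed differences of the bivariate densities it becomes $n^{-\gamma}$, with
$$\gamma=\min\Big\{\frac12,\ \frac{3\beta}2,\ \frac{\beta(2H+1)}{2H(2\beta+1)}\Big\},$$
up to a logarithmic factor when $\beta=\max(H,1/3)$. The second result, with $H=1/2$, also holds for stationary unit-volatility Langevin diffusions with a $\beta$-Hölder log-density. The lower bounds require the constants defining the classes to be sufficiently large.

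*AMS subject classifications:* 62G07, 62C20, 62M09

*Keywords:* Functional data; Density estimation; Occupation measure; Minimax lower bounds

## 1. Introduction

An irregular trajectory returns many times to each level it reaches, so it carries much more information about a marginal density than a single measurement does. To pool these visits, however, one must know which level at time $t$ corresponds to a given level at time $t_0$. An unknown trend hides this correspondence. In this paper we determine how much information is lost as a result.

Castellana and Leadbetter [5] discovered that the marginal density of an irregular stationary process can be estimated at the parametric rate. Bosq [2] developed this theory, Bosq and Davydov [3] studied the local time estimator, and Labrador [8] studied a nearest neighbor version. Minimax rates for invariant densities of diffusions are given by Amorino and Gloter [1], and noisy observations are treated by Maillet and Szymanski [10]. None of these settings involves an arbitrary unknown trend.

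The closest work is that of Llop, Forzani and Fraiman [9]. They considered $n$ independent curves following
$$X(t)=\mu(t)+e(t),\qquad t\in T=[0,1],\tag{1}$$
with $e$ first-order stationary. For Lipschitz densities, their occupation measure estimator is $\sqrt n$-consistent when $\mu$ is constant. For non-constant $\mu$ they subtract the sample mean curve and obtain the strong rates $n^{-\gamma}$, $\gamma<1/4$. The method was extended to random fields in [6]. In a different model, Bott, Felber and Kohler [4] estimate a time-dependent density by averaging kernel estimates locally in time. We know of no minimax lower bound that accounts for the unknown trend in (1).

We give matching bounds for densities of Hölder order $\beta\le1$. With a known trend the parametric rate is available for every $\beta>0$. With an unknown trend there are three findings.

* Under a Castellana–Leadbetter condition of index $H$ and the corresponding bound on increments, $n$ curves are worth $n^{3/2}$ independent scalar observations, whatever the value of $H$. The exponent $1/4$ is exceeded as soon as $\beta>1/4$, but $1/2$ is reached only at $\beta=1$.
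* If the bivariate densities are also regular, rougher paths help. The parametric rate is attainable for $\beta>\max(H,1/3)$ and unattainable for $\beta<\max(H,1/3)$.
* The benefit of roughness stops at $H=1/3$. For no $H$ can the rate $n^{-3\beta/2}$ be improved over these classes.

Section 2 contains the estimator and the general results. Section 3 shows that the same phenomena occur for diffusion errors. The proofs are collected in the Appendix.

## 2. Estimating the density under an unknown trend

### 2.1. Preliminaries

Let $X_1,\dots,X_n$ be independent copies of (1), observed on all of $T$, and let $f$ be the marginal density of $e$. Fix $t_0\in T$ and $x\in\mathbb R$. As in [9, Section 3], the target is
$$\theta=f_{X_{t_0}}(x)=f(x-\mu(t_0)).$$
For a class $\mathcal P$ of error processes, the minimax risk is
$$R_n(\mathcal P)=\inf_{\hat\theta}\ \sup_{e\in\mathcal P,\ \mu\in C(T)}\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}.$$

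Let $K$ be a smooth probability density supported in $[-1/2,1/2]$. Put $K_h=h^{-1}K(\cdot/h)$, $h_j=2^{-j}$, and
$$D_0=K,\qquad D_j=K_{h_j}-K_{h_{j-1}}\quad(j\ge1).$$
Given $H\in(0,1)$ and $\lambda\in[0,1)$, choose intervals $I_j\subset T$ containing $t_0$ and an integer $J$ such that
$$|I_j|^H=h_j^{\lambda},\qquad h_J\le n^{-1/(2(1-\lambda))}<2h_J .$$
Let $N=\lfloor n/2\rfloor$, and let $\bar X$ be the mean of $X_{N+1},\dots,X_{2N}$. We define
$$\hat\theta=\sum_{j=0}^J\hat\theta_j,\qquad 
\hat\theta_j=\frac1{N|I_j|}\sum_{i=1}^N\int_{I_j}D_j\big(X_i(t)-\bar X(t)+\bar X(t_0)-x\big)\,dt.\tag{2}$$

**Remark 1.** Only the increments $\mu(t)-\mu(t_0)$ are estimated in (2), and they are estimated best near $t_0$. For this reason fine details of the density are read from short time windows, and coarse details from long ones. Treating each level of a telescoping sum separately is a familiar device, for instance in multilevel Monte Carlo [7].

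### 2.2. General assumptions

Let $0<\beta\le1$, $0<H<1$ and $L>0$. Throughout, $s\ne t$ belong to $T$ and $\tau=|t-s|$.

**A1** The process $e$ is centered and has continuous paths. Each $e(t)$ has the same density $f$, with $f\le L$ and $|f(u)-f(v)|\le L|u-v|^\beta$.

**A2** $\mathbb E(e(t)-e(s))^2\le L\tau^{2H}$.

**A3** The pair $(e(s),e(t))$ has a density $f_{st}\le L\tau^{-H}$.

**A4** Whenever $|u-u'|\le r$, $|v-v'|\le r$ and $r\le1$,
$$|f_{st}(u,v)-f_{st}(u',v)-f_{st}(u,v')+f_{st}(u',v')|\le L\tau^{-H}\big(r^\beta+r\tau^{-H}\big)^2 .$$

We write $\mathcal P(\beta,H,L)$ for the class defined by A1–A3, and $\mathcal P_{\rm reg}(\beta,H,L)$ for the class defined by A1–A4.

**Remark 2.** A1 and A3 imply the Castellana–Leadbetter condition (4) of [9], with the singularity found there for Gaussian processes. Thus A2 and A3 are quantitative assumptions, more specific than H5 in [9]. Condition A4 allows $f_{st}$ to inherit the roughness of $f$ in each variable, and otherwise to vary on the scale $\tau^H$ of an increment. Lemma 6 verifies it for diffusions.

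### 2.3. Minimax rates and strong rates of convergence

In Theorems 1 and 2 we assume $L\ge L_0(\beta,H)$, for a sufficiently large constant $L_0$, and take $n$ large. The positive constants $c,C$ do not depend on $n$. The upper bounds hold for every $L$.

**Theorem 1** (*Bounded bivariate densities*)**.** *For $0<\beta\le1$ and $0<H<1$,*
$$c\,n^{-3\beta/(4\beta+2)}\le R_n\big(\mathcal P(\beta,H,L)\big)\le C\,n^{-3\beta/(4\beta+2)}.$$

**Theorem 2** (*Regular bivariate densities*)**.** *For $0<\beta\le1$ and $0<H<1$, let*
$$\gamma(\beta,H)=\min\Big\{\frac12,\ \frac{3\beta}2,\ \frac{\beta(2H+1)}{2H(2\beta+1)}\Big\}.$$
*If $\beta\neq\max(H,1/3)$, then*
$$c\,n^{-\gamma(\beta,H)}\le R_n\big(\mathcal P_{\rm reg}(\beta,H,L)\big)\le C\,n^{-\gamma(\beta,H)}.$$
*If $\beta=\max(H,1/3)$, this risk lies between $c\,n^{-1/2}$ and $C\,n^{-1/2}(\log n)^{3/2}$.*

The upper bounds are attained by (2) with
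$$\lambda=\min\Big\{\frac23,\frac{\kappa+1-2\beta}{\kappa+2}\Big\},\qquad
\kappa=\begin{cases}1&\text{in Theorem 1},\\ \min(3,1/H)&\text{in Theorem 2}.\end{cases}\tag{3}$$

**Remark 3.** The values $X_i(t_0)$ alone give the classical rate $n^{-\beta/(2\beta+1)}$. Theorem 1 replaces $n$ by $n^{3/2}$ in this expression, and the last term of $\gamma(\beta,H)$ replaces it by $n^{1+1/(2H)}$. If $\mu$ is known, then
$$\frac1n\sum_{i=1}^n\int_TK_h\big(X_i(t)-\mu(t)+\mu(t_0)-x\big)\,dt$$
has bias $O(h^\beta)$ and, by A3, variance $O(1/n)$ uniformly in $h$. So every polynomial loss in Theorems 1 and 2 is caused by the trend.

The rates also hold in the mode of convergence used in [9].

**Corollary 3** (*Strong rates*)**.** *Split the sample into $\lceil16\log n\rceil$ groups of equal size, discarding any remainder. Let $\tilde\theta$ be a median of the estimates (2)–(3) computed in these groups. Then $n^{\gamma'}(\tilde\theta-\theta)\to0$ almost completely for every $\gamma'<3\beta/(4\beta+2)$ under A1–A3, and for every $\gamma'<\gamma(\beta,H)$ under A1–A4.*

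## 3. Estimating the density when the errors are diffusions

The lower bounds of Section 2 use specially constructed processes that are only first-order stationary. We now consider a classical strictly stationary family.

Let $\mathcal D(\beta,M)$ consist of the stationary solutions of
$$de(t)=b(e(t))\,dt+dB(t),\qquad b=\frac{f'}{2f}.$$
Here $B$ is a standard Brownian motion, and $f$ is a smooth positive density with mean zero such that
$$|\log f(u)-\log f(v)|\le M|u-v|^\beta\qquad\text{for }|u-v|\le1.\tag{4}$$
We require $b$ to be bounded and Lipschitz, but impose no uniform bound on either constant.

**Theorem 4** (*Diffusion errors*)**.** *For $M$ sufficiently large, as $n\to\infty$,*
$$R_n\big(\mathcal D(\beta,M)\big)\asymp\begin{cases}n^{-3\beta/2},&0<\beta\le1/6,\\ n^{-2\beta/(2\beta+1)},&1/6\le\beta<1/2,\\ n^{-1/2},&1/2<\beta\le1.\end{cases}$$
*For $\beta=1/2$ the risk lies between $c\,n^{-1/2}$ and $C\,n^{-1/2}(\log n)^{3/2}$.*

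**Remark 4.** The exponent $3\beta/2$ has an informal explanation. At time $t_0$, the curve closest to $x$ is at distance about $1/n$. While it covers this distance, the trend can move by $n^{-1}\cdot n^{-1/2}$ without the whole sample detecting it. Features of $f$ narrower than $n^{-3/2}$ therefore cannot be located at time $t_0$.

**Remark 5.** Each lower bound compares two models with the same marginal error density, so it remains valid if $f$ is revealed to the statistician. In Theorem 4 the entire law of the errors may be revealed. The trends used have $H$-Hölder seminorm at most $n^{-1/2}$, with $H=1/2$ for diffusions.

## 4. Conclusions

In model (1), under A1–A3, the Lipschitz assumption is exactly the Hölder regularity needed for a uniform parametric rate. Under A4 the threshold falls to $\max(H,1/3)$, and for the diffusions of Section 3 it is $1/2$. Below these thresholds we have found the exact order of the minimax risk.

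We have not determined whether a logarithmic factor is necessary at the thresholds in Theorems 2 and 4. The estimator also uses the values of $\beta$ and $H$, and we have not studied adaptation to them.

## Appendix

Constants $C$ may depend on $\beta,H,L,M$ and on fixed auxiliary functions. In the lower bound constructions they do not depend on $L$ or $M$, nor on $n,h,w,\ell,\alpha$.

### A.1. Upper bounds

**Proof of the upper bounds in Theorems 1 and 2.** Put $y=x-\mu(t_0)$, $\bar e=\bar X-\mu$ and $\delta(t)=\bar e(t)-\bar e(t_0)$. The argument of $D_j$ in (2) equals $e_i(t)-y-\delta(t)$. The process $\delta$ is independent of $e_1,\dots,e_N$, and by A1 and A2,
$$\mathbb E\delta(t)^2\le L|t-t_0|^{2H}/N .$$

Let $d_j(z)=\int D_j(u-z)f(u)\,du$. Telescoping gives
$$\Big|\sum_{j\le J}d_j(y)-\theta\Big|\le Lh_J^\beta.\tag{A.1}$$
Fix $j$ and write $h=h_j$, $w=|I_j|$ and $a=w^H=h^\lambda$. The function $D_j$ is supported in $[-h,h]$, with $\int|D_j|\le2$, $\int|D_j'|\le C/h$ and $\int D_j'=0$. Hence A1 gives $|d_j'|\le Ch^{\beta-1}$. Since $\mathbb E(\hat\theta_j\mid\delta)=w^{-1}\int_{I_j}d_j(y+\delta(t))\,dt$, we obtain
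$$\|\mathbb E(\hat\theta_j\mid\delta)-d_j(y)\|_2\le Cn^{-1/2}ah^{\beta-1}.$$

For the conditional variance we bound
$$V_{st}=\sup_{z,z'}\big|\mathbb E\,D_j(e(s)-z)D_j(e(t)-z')\big|.$$
Under A3, $V_{st}\le4L\tau^{-H}$, so that $\operatorname{var}(\hat\theta_j\mid\delta)\le C/(na)$.

Suppose that A4 also holds. For $j\ge1$ we have $\int D_j=0$. In the expectation above we may therefore replace $f_{st}(u,v)$ by its mixed difference based at $(z,z')$. Combining the resulting bound with the previous one gives
$$V_{st}\le C\tau^{-H}\big(h^{2\beta}+\min\{1,h^2\tau^{-2H}\}\big).$$
This is also true for $j=0$, where $h=1$. Moreover,
$$\frac1w\int_0^w\tau^{-H}\min\{1,h^2\tau^{-2H}\}\,d\tau\le C\begin{cases}h^{1/H-1}a^{-1/H},&H>1/3,\\ (1+j)\,h^2a^{-3},&H=1/3,\\ h^2a^{-3},&H<1/3.\end{cases}$$
For $H\ge1/3$ this follows by splitting the integral at $\tau=h^{1/H}$. For $H<1/3$ it follows by integrating $h^2\tau^{-3H}$.

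Let $\omega_j=\sqrt{1+j}$ in the case $H=1/3$ of Theorem 2, and $\omega_j=1$ otherwise. In both theorems we have shown that
$$\|\hat\theta_j-d_j(y)\|_2\le Cn^{-1/2}\Big(ah^{\beta-1}+h^\beta a^{-1/2}+\omega_jh^{(\kappa-1)/2}a^{-\kappa/2}\Big).\tag{A.2}$$
By (3), the second term in the bracket is at most the first, and the third is at most $\omega_j$ times the first. The first equals $h^\eta$, where
$$\eta=\lambda+\beta-1=\min\Big\{\beta-\frac13,\ \frac{\kappa\beta-1}{\kappa+2}\Big\}.$$
Because $\kappa\le3$, the number $\eta$ has the sign of $\beta-1/\kappa$. The choice of $J$ gives $h_J^\beta\asymp n^{-1/2}h_J^\eta$. We now sum (A.2) over $j$ and add (A.1).

*Case $\beta>1/\kappa$.* The series $\sum\omega_jh_j^\eta$ converges, and the risk is $O(n^{-1/2})$.

*Case $\beta<1/\kappa$.* The bracket in (A.2) is $O(h_j^\eta)$. This includes the exceptional case $H=1/3$, $\kappa=3$: there $\lambda=2/3$, and the third term equals $\omega_j=O(h_j^\eta)$. The risk is therefore
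$$O(h_J^\beta)=O\big(n^{-\beta/(2(1-\lambda))}\big),\qquad \frac{\beta}{2(1-\lambda)}=\min\Big\{\frac{3\beta}2,\frac{\beta(\kappa+2)}{2(2\beta+1)}\Big\}.$$
For $\kappa=1$ and for $\kappa=1/H$ this is the claimed exponent. If $H<1/3$ in Theorem 2, then $\beta<1/3$, and both this exponent and $\gamma(\beta,H)$ equal $3\beta/2$.

*Case $\beta=1/\kappa$.* The sum is $O(n^{-1/2}J^{3/2})$, which completes the upper bound in Theorem 2. In Theorem 1 this case means $\beta=1$ and $\lambda=0$. Then every $I_j$ equals $T$, and (2) telescopes to a single term with kernel $K_{h_J}$. Its conditional variance is $O(1/n)$ by A3. Since $f$ is Lipschitz, its conditional mean differs from $\theta$ by at most $L(h_J+\int_T|\delta|)$. The risk is thus $O(n^{-1/2})$. □

**Proof of Corollary 3.** Let $\rho_n$ be the risk bound for one group. Each group estimate is within $2\rho_n$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality,
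$$P(|\tilde\theta-\theta|>2\rho_n)\le e^{-\lceil16\log n\rceil/8}\le n^{-2}.$$
Since $n^{\gamma'}\rho_n\to0$, the result follows. □

### A.2. Lower bounds

Adding a constant to the trend, we may assume $x=0$. Write $\mathfrak h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. We use the following standard facts [12, Chapter 2]. The quantity $\mathfrak h^2$ is subadditive over products and does not increase under a common randomized map. It is bounded by the Kullback–Leibler divergence, by the $\chi^2$ divergence, and by twice the total variation distance.

We also use Le Cam's two-point bound. If two laws for one curve satisfy $\mathfrak h^2\le C/n$, and their targets differ by $\Delta_n$, then $R_n\ge c\Delta_n$ for large $n$.

The following observation will serve to verify A4. Suppose that a smooth function $p$ satisfies
$$|\partial_u^i\partial_v^kp(u,v)|\le C\tau^{-H(1+i+k)},\qquad i,k\in\{0,1\}.\tag{A.3}$$
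Let $\nu_1,\nu_2$ be finite signed measures, each satisfying $|\int\phi\,d\nu|\le C(q\|\phi\|_\infty+r\|\phi'\|_\infty)$ for all $\phi\in C_b^1$. Applying this inequality in one variable and then in the other gives
$$\Big|\int p\,d(\nu_1\otimes\nu_2)\Big|\le C\tau^{-H}(q+r\tau^{-H})^2.\tag{A.4}$$

We fix two auxiliary functions.

* The function $g$ is an even, smooth, positive density, equal to a constant $c_0$ on $[-2,2]$ and proportional to $e^{-|u|}$ for $|u|\ge3$. In particular $|g'|+|g''|\le Cg$.
* The function $\Psi$ is odd, smooth and supported in $[-1,1]$. Its derivative $\psi=\Psi'$ satisfies $|\psi|\le1/4$ and $\psi(0)>0$.

For $0<w\le1$ we put
$$a=w^H,\qquad m(t)=(1-|t-t_0|/w)_+ .$$

We first construct a process whose marginal density is flat near zero, and in which a small trend proportional to $m$ is hard to detect.

**Lemma 5.** *For every $w\in(0,1]$ there is a continuous process $Y$ with the following properties, where $C$ does not depend on $w$.*

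(i) *Each $Y(t)$ has the same even, smooth, bounded and Lipschitz density $f_0$. This density does not depend on $w$ and equals $c_0$ on $[-1,1]$.*

(ii) *$\mathbb E(Y(t)-Y(s))^2\le C\tau^{2H}$, and the density $p_{st}$ of $(Y(s),Y(t))$ satisfies (A.3).*

(iii) *$P(\inf_I|Y|\le r)\le C(r+|I|^H)$ for every interval $I\subset T$ and every $r>0$.*

(iv) *For every real $d$, the laws of $Y$ and $Y+dm$ satisfy $\mathfrak h^2\le Cd^2/a^2$.*

**Proof.** Take independent $Z,U,V$ as follows: $Z$ is a continuous centered Gaussian process with covariance $\exp(-|t-s|^{2H})$, $U$ is uniform on $(0,1)$, and $V$ has density $e^{-|v|}/2$.

Choose $\sigma_0>0$ so small that $g_\sigma=g-\sigma^2g''$ lies between $g/2$ and $3g/2$ for $0\le\sigma\le\sigma_0$. Then $g_\sigma$ is a density. Let $Q_\sigma$ be its quantile function. With $\sigma(t)=\sigma_0a\,m(t)$, define
$$Y=S+\Gamma,\qquad S(t)=\frac{Z(t)}{\sqrt{1+Z(t)^2}},\qquad \Gamma(t)=Q_{\sigma(t)}(U)+\sigma(t)V .$$

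The Fourier transform of $g_\sigma$ is $(1+\sigma^2\zeta^2)\hat g(\zeta)$, and $\sigma V$ has characteristic function $(1+\sigma^2\zeta^2)^{-1}$. Hence $\Gamma(t)$ has density $g$ for every $t$. This is the classical Laplace deconvolution identity (see [11]). Since $S$ is stationary, symmetric and bounded by $1$, (i) follows.

Implicit differentiation gives $\partial_\sigma Q_\sigma=2\sigma(g'/g_\sigma)(Q_\sigma)$, which is bounded. Consequently
$$|\Gamma(t)-\Gamma(s)|\le C(1+|V|)\,a\min(1,\tau/w)\le C(1+|V|)\tau^H.\tag{A.5}$$
Together with $|S(t)-S(s)|\le|Z(t)-Z(s)|$, this gives the increment bound in (ii).

The correlation $\varrho$ of $Z(s)$ and $Z(t)$ is positive, and $1-\varrho\asymp\tau^{2H}$. Write their joint density in the coordinates $(z\pm z')/\sqrt{2(1\pm\varrho)}$. This shows that its derivatives of order $k$ are bounded by
$$C_k\tau^{-H(1+k)}e^{-(z^2+z'^2)/8}.$$
Every derivative of the inverse map $u\mapsto z=u/\sqrt{1-u^2}$ is bounded by a polynomial in $|z|$. Hence the density of $(S(s),S(t))$, extended by zero outside $(-1,1)^2$, is smooth and satisfies (A.3). Convolution with the law of $(\Gamma(s),\Gamma(t))$ preserves (A.3), which proves (ii).

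For (iii), fix $s\in I$. By (A.5), the event in question implies
$$|Y(s)|\le r+\sup_{t\in I}|Z(t)-Z(s)|+C(1+|V|)|I|^H .$$
Given $(Z,V)$, the right side is fixed and $Y(s)$ has a density bounded by $\frac32\|g\|_\infty$. By Dudley's entropy bound, $\mathbb E\sup_{t\in I}|Z(t)-Z(s)|\le C|I|^H$. Taking expectations proves (iii).

Finally, $Y+dm$ is obtained by replacing $V$ with $V+v$, where $v=d/(\sigma_0a)$. The squared Hellinger distance between the laws of $V$ and $V+v$ is
$$2\big[1-(1+|v|/2)e^{-|v|/2}\big]\le v^2/4,$$
which gives (iv). □

**Proof of the lower bounds in Theorems 1 and 2.** By Lemma 5 and (A.4), the process $Y$ satisfies A1–A4 for large $L$. Take $w=1$ and a point $y_0$ with $f_0'(y_0)\ne0$. Comparing the trends $-y_0$ and $-y_0+n^{-1/2}m$, and using (iv), gives the lower bound $cn^{-1/2}$.

The other bounds come from a single construction, with parameters
$$0<h\le1/3,\qquad h^{1/H}\le\ell\le w\le1,\qquad \varepsilon:=h^\beta\le\alpha\le1 .$$
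We place a bump of width $h$ in the marginal density by a random deformation of $Y$. The family of possible deformations is the same under both hypotheses, and only their probabilities change.

*Step 1: the two models.* Put $\mu_0=0$ and $\mu_1=hm$. The functions $\Lambda_k(t)=(1-|t/\ell-k|)_+$, $k\in\mathbb Z$, form a partition of unity. Take signs $\xi_k^0,\xi_k^1\in\{-1,1\}$, independent of each other and of $Y$. Under hypothesis $i\in\{0,1\}$ their means are
$$\mathbb E\xi_k^i=\varepsilon/\alpha,\qquad\mathbb E\xi_k^{1-i}=0 .$$
Define
$$\Phi_t(u)=u+\alpha h\sum_{j=0}^1\sum_k\xi_k^j\Lambda_k(t)\,\Psi\Big(\frac{u-\mu_j(t)}h\Big).$$
This map is the identity outside $(-2h,2h)$, and
$$\tfrac12\le\Phi_t'\le\tfrac32,\qquad|\Phi_t(u)-u|\le Ch,\qquad|\Phi_t'-1|\le\alpha,\qquad|\Phi_t''|\le C\alpha/h.\tag{A.6}$$
Under hypothesis $i$ we set
$$X(t)=\Phi_t^{-1}\big(Y(t)+\mu_i(t)\big),\qquad e=X-\mu_i,$$
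and denote the law of $X$ by $P_i$.

*Step 2: conditions A1–A3.* The paths are continuous. The density of $X(t)$ at $u$ is $\mathbb E[\Phi_t'(u)f_0(\Phi_t(u)-\mu_i(t))]$. For $|u|\le2h$, the argument of $f_0$ lies in $[-1,1]$, where $f_0=c_0$. Also
$$\mathbb E\Phi_t'(u)=1+\varepsilon\psi\big((u-\mu_i(t))/h\big).\tag{A.7}$$
So under either hypothesis, and for every $t$, the density of $e(t)$ is
$$f=f_0+c_0h^\beta\psi(\cdot/h).$$
It is even, and it is bounded and $\beta$-Hölder uniformly in $h$. This proves A1. The two targets differ by
$$f(0)-f(-h)=c_0\psi(0)h^\beta.\tag{A.8}$$

Since $\ell\le w$ and $h\le\ell^H$,
$$\|\Phi_t-\Phi_s\|_\infty+|\mu_1(t)-\mu_1(s)|\le Ch\min(1,\tau/\ell)\le C\tau^H .$$
The maps $\Phi_t^{-1}$ are $2$-Lipschitz, so A2 follows from Lemma 5(ii).

The density of $(X(s),X(t))$ is
$$\mathbb E\big[\Phi_s'(u)\Phi_t'(v)\,p(\Phi_s(u),\Phi_t(v))\big],\tag{A.9}$$
where $p$ is a translate of $p_{st}$. This proves A3, because both A3 and A4 are unaffected by translations.

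*Step 3: A4 holds if $\alpha=\varepsilon$ or $\ell=h^{1/H}$.* Define the random signed measure
$$\nu_s=\Phi_s'(u)\,\delta_{\Phi_s(u)}-\Phi_s'(u')\,\delta_{\Phi_s(u')},$$
and define $\nu_t$ in the same way from $v,v'$. The mixed difference of (A.9) is $\mathbb E\int p\,d(\nu_s\otimes\nu_t)$. By (A.6), for every realization of the signs, (A.4) applies with $q=\alpha\min(1,r/h)$.

If $\alpha=\varepsilon$, then $q\le r^\beta$ and A4 follows. If $\ell=h^{1/H}$ and $\tau<2\ell$, then $q\le r/h\le2r\tau^{-H}$, and the bound in A4 follows again.

There remains the case $\tau\ge2\ell$. No $\Lambda_k$ is then positive at both $s$ and $t$, so $\nu_s$ and $\nu_t$ are independent. The mixed difference equals $\int p\,d(\mathbb E\nu_s\otimes\mathbb E\nu_t)$. For $\phi\in C_b^1$, write
$$\mathbb E[\Phi_s'(u)\phi(\Phi_s(u))]=\phi(u)\,\mathbb E\Phi_s'(u)+\mathbb E\big[\Phi_s'(u)\{\phi(\Phi_s(u))-\phi(u)\}\big].$$
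By (A.7), the first term changes by at most $C(r^\beta\|\phi\|_\infty+r\|\phi'\|_\infty)$ over a distance $r$. The second term has derivative bounded by $C\|\phi'\|_\infty$, since (A.6) gives $|\Phi_s''(u)|\,|\Phi_s(u)-u|\le C$. The same holds at time $t$. Hence (A.4) applies to the mean measures with $q=r^\beta$, and A4 is proved.

*Step 4: the distance between the models.* Let $P'$ be the law of $(\Phi_t^{-1}(Y(t)))_{t\in T}$ when the signs follow hypothesis 1. By Lemma 5(iv),
$$\mathfrak h^2(P_1,P')\le Ch^2/a^2.$$

The laws $P'$ and $P_0$ differ only through the distribution of the signs. Condition on $Y$, and call an index $k$ *active* if both of the following hold:

* $\Lambda_km$ is not identically zero on $T$;
* $|Y(t)|<2h$ for some $t\in T$ with $\Lambda_k(t)>0$.

If the first condition fails, then $\mu_0=\mu_1$ wherever $\Lambda_k>0$. The path then depends on the $k$th pair of signs only through $\xi_k^0+\xi_k^1$, whose law is the same under both hypotheses. If the second condition fails, the path does not depend on this pair at all.

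Thus only active pairs contribute to the conditional squared Hellinger distance. By the $\chi^2$ bound, each contributes at most $2(\varepsilon/\alpha)^2$. At most $Cw/\ell$ indices satisfy the first condition. By Lemma 5(iii), each satisfies the second with probability at most $C(h+\ell^H)\le C\ell^H$. Averaging over $Y$ and applying the triangle inequality gives
$$\mathfrak h^2(P_0,P_1)\le C\Big(\frac{h^2}{a^2}+\frac{\varepsilon^2}{\alpha^2}\,w\,\ell^{H-1}\Big).\tag{A.10}$$

*Step 5: choice of the parameters.* Take $a=\sqrt n\,h$ and $w=a^{1/H}$, with the other parameters given by one of the following rows.

| $h$ | $\ell$ | $\alpha$ | Conditions satisfied |
|---|---|---|---|
| $n^{-3/(4\beta+2)}$ | $w$ | $1$ | A1–A3 |
| $n^{-(2H+1)/(2H(2\beta+1))}$ | $h^{1/H}$ | $1$ | A1–A4 |
| $n^{-3/2}$ | $w$ | $h^\beta$ | A1–A4 |

In every row $h\le n^{-1/2}$, so the parameters are admissible for large $n$. The first term in the bracket of (A.10) is $1/n$. The second is, in the three rows respectively,
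$$n^{1/2}h^{2\beta+1},\qquad n^{1/(2H)}h^{2\beta+1},\qquad n^{1/2}h,$$
and each of these equals $1/n$. By (A.8) and Le Cam's bound, $R_n\ge ch^\beta$.

The first row proves the lower bound in Theorem 1. The other two rows, together with the bound $cn^{-1/2}$, prove the lower bound in Theorem 2. □

### A.3. Diffusion errors

**Lemma 6.** *$\mathcal D(\beta,M)\subset\mathcal P_{\rm reg}(\beta,1/2,L)$ for some $L$ depending only on $M$.*

**Proof.** By (4), $f\ge e^{-M}f(u)$ on $[u,u+1]$, so $f\le e^M$. Together with (4), this gives A1.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(f)$. The transition semigroup $(\Pi_t)$ is self-adjoint on this space. Its generator is $G\phi=(f\phi')'/(2f)$, and $\langle\phi,-G\phi\rangle=\|\phi'\|^2/2$. For a smooth, bounded, $1$-Lipschitz $\phi$, the spectral theorem gives
$$\mathbb E\big(\phi(e(t))-\phi(e(s))\big)^2=2\langle\phi,(1-\Pi_\tau)\phi\rangle\le\tau\|\phi'\|^2\le\tau .$$
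Letting $\phi$ tend to the identity and using Fatou's lemma gives A2.

Now let $\|\chi\|\le1$ and $\phi=\Pi_{\tau/2}\chi$. Again by the spectral theorem,
$$\|\phi\|\le1,\qquad\|\phi'\|\le C\tau^{-1/2},\qquad\|G\phi\|\le C\tau^{-1}.$$
On a unit interval $I$ containing $u$ we have $\phi(u)^2\le\int_I(\phi^2+2|\phi\phi'|)$. By (4), it follows that $f(u)\phi(u)^2\le C\tau^{-1/2}$, and hence
$$|f\phi|\le C\tau^{-1/4}.\tag{A.11}$$

The function $F=f\phi'$ satisfies $F'=2fG\phi$. Therefore $\int F^2\le C\tau^{-1}$ and $\int F'^2\le C\tau^{-2}$, and so
$$\|F\|_\infty^2\le2\Big(\int F^2\int F'^2\Big)^{1/2}\le C\tau^{-3/2}.$$
For $|u-u'|\le r\le1$, this bound, (4) and (A.11) give
$$\begin{aligned}|(f\phi)(u)-(f\phi)(u')|&\le\Big|\frac{f(u)}{f(u')}-1\Big|\,|(f\phi)(u')|+\Big|\int_{u'}^u\frac{f(u)}{f(z)}F(z)\,dz\Big|\\&\le C\tau^{-1/4}\big(r^\beta+r\tau^{-1/2}\big).\end{aligned}\tag{A.12}$$

Let $k_u\in L^2(f)$ represent the functional $\chi\mapsto f(u)(\Pi_{\tau/2}\chi)(u)$. Then (A.11) bounds $\|k_u\|$ and (A.12) bounds $\|k_u-k_{u'}\|$. For bounded, compactly supported $\chi_1,\chi_2$, self-adjointness gives $\int\chi_i(u)k_u\,du=\Pi_{\tau/2}\chi_i$. Thus
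$$\mathbb E\,\chi_1(e(s))\chi_2(e(t))=\iint\chi_1(u)\chi_2(v)\langle k_u,k_v\rangle\,du\,dv .$$
So $f_{st}(u,v)=\langle k_u,k_v\rangle$, and its mixed difference is $\langle k_u-k_{u'},k_v-k_{v'}\rangle$. The Cauchy–Schwarz inequality now yields A3 and A4. □

**Proof of Theorem 4.** The upper bounds follow from Lemma 6 and Theorem 2. We prove three lower bounds, each valid for all $\beta\in(0,1]$.

We use Girsanov's formula. For two unit-volatility equations with bounded drifts, the Kullback–Leibler divergence equals that of the initial laws plus half the expected integral of the squared difference of the drifts.

*The bound $n^{-1/2}$.* Take $f=g$ and the constant trends $-y_0$ and $-y_0+n^{-1/2}$, where $g'(y_0)\ne0$. Since $(\log g)''$ is bounded, both terms of the divergence are $O(1/n)$. The targets differ by at least $cn^{-1/2}$.

For the other two bounds, we may assume $t_0\ge1/2$ by reversibility. Take $w=nh^2$, which will tend to zero, and
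$$f=g\,\big(1+h^\beta\psi(\cdot/h)\big),\qquad\mu_0=0,\qquad\mu_1=hm.$$
Then $f$ is an even density satisfying (4), with a constant independent of $h$. The targets differ by $c_0\psi(0)h^\beta$.

The drift is $b=b_0+b_1$. Here $b_0=g'/(2g)$ is a fixed bounded Lipschitz function, while $b_1$ is supported in $[-h,h]$ and $|b_1|\le Ch^{\beta-1}$. Under hypothesis $i$, the observed curve has law $P_i$, given by
$$dX=\big\{\mu_i'(t)+b_0(X-\mu_i(t))+b_1(X-\mu_i(t))\big\}\,dt+dB.\tag{A.13}$$
For large $n$ we have $m(0)=0$, so $X(0)$ has density $f$ under both hypotheses. The two drifts agree almost everywhere outside the window $W=\{t\in T:m(t)>0\}$.

*The bound $n^{-2\beta/(2\beta+1)}$.* Both $b_1$ terms vanish unless $|X(t)|\le2h$. Under either hypothesis this event has probability at most $Ch$. Girsanov's formula therefore gives
$$\mathfrak h^2(P_0,P_1)\le C\big(h^2/w+wh^2+wh^{2\beta-1}\big)\le C\big(n^{-1}+nh^{2\beta+1}\big).$$
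Take $h=n^{-2/(2\beta+1)}$ and apply Le Cam's bound.

*The bound $n^{-3\beta/2}$.* Take $h=n^{-3/2}$, so that $w=n^{-2}$. Let $P_i'$ be the law obtained from (A.13) by deleting the $b_1$ term for $t\in W$. By Girsanov's formula,
$$\mathfrak h^2(P_0',P_1')\le C(h^2/w+wh^2)\le C/n .$$

Couple the original and modified equations through the same initial value and the same Brownian motion. By pathwise uniqueness, the solutions agree on all of $T$ unless the modified one visits $[-2h,2h]$ during $W$.

At the left endpoint of $W$, the modified solution has the bounded density $f$. During $W$ it moves by at most $C(h+w)$ plus the oscillation of $B$ on $W$, and this oscillation is independent of its position at the left endpoint. The probability of a visit is therefore at most $C(h+\sqrt w)\le C/n$.

It follows that $\mathfrak h^2(P_i,P_i')\le C/n$ for $i=0,1$. The triangle inequality gives $\mathfrak h^2(P_0,P_1)\le C/n$, and Le Cam's bound completes the proof. □
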